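\documentclass[12pt,a4paper]{article}
\usepackage{amssymb,amsmath}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\def\var{\mathop{\rm var}\nolimits}
\def\cov{\mathop{\rm cov}\nolimits}
\def\osc{\mathop{\rm osc}\nolimits}
\def\tr{\mathop{\rm tr}\nolimits}
\def\diag{\mathop{\rm diag}\nolimits}
\def\Normal{\mathop{\rm Normal}\nolimits}
\def\E{\mathbb{E}}
\def\Pr{\mathbb{P}}
\def\R{\mathbb{R}}
\def\I{\mathbb{I}}
\def\T{^{\top}}
\newcommand{\pf}{\noindent\textbf{proof:} }
\newcommand{\QED}{\begin{flushright}{\it Q.E.D.}\end{flushright}}
\newcommand{\step}[1]{\medskip\noindent\textit{#1} }

\begin{document}

\title{Commute Times and a Sharp Uniform Error Bound for the Detailed Balance Convergence Diagnostic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The output of a Markov Chain Monte Carlo (MCMC) sampler on a finite space can be checked by comparing its visit frequencies with the unnormalized target probabilities. Cosma and Asgharian (2008) based a quadratic statistic $V_n$ on this comparison and proved that, for a fixed chain in detailed balance, its limit is a weighted sum of chi-square variables. We replace this limit theorem by a finite-sample bound that holds for all such chains, and for many irreversible ones. Once an explicit linear term is added to the limit, the Kolmogorov error is at most $C\sqrt{\tau/n}$, where $\tau$ is the largest commute time of the two-step chain and $C$ is an absolute constant. No condition is placed on the number of states, the weights or the starting distribution, and the bound holds for every quadratic polynomial in the frequencies. Over this class of statistics its order is exact for every chain and every $n\ge\tau$. We also find the exact order of the error without the linear term, and show that omitting the term can drive the rejection probability of a correct sampler to $1/2$.
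\end{abstract}

\begin{center}
1. INTRODUCTION
\end{center}

Suppose that a distribution $\pi_i\propto\exp(-E_i)$ on a set $S$ of $m$ states is explored by an MCMC sampler, and let $\hat\pi_i$ be the fraction of the first $n$ iterations spent at $i$. In a long run, the ratios $f_i=\hat\pi_i/\exp(-E_i)$ should all lie near their average $\bar f$. Cosma and Asgharian (2008) measure their spread by
\[
V_n=\frac nm\sum_{i\in S}(f_i-\bar f)^2 .
\]
Their main result, Theorem 2 of that article, states that for a fixed ergodic chain in detailed balance $V_n$ converges in distribution to $\sum_k\lambda_kZ_k^2$, with independent standard normal $Z_k$. It does not say how long the run must be. In applications $m$ is large, the chain moves slowly, and the weights $\lambda_k$ may differ by many orders of magnitude.

Error bounds for quadratic statistics are best understood under independent sampling. G\"otze and Zaitsev (2014) obtain the rate $n^{-1}$ for a fixed law in dimension at least five. Fang and Koike (2020), Naumov, Samsonov, Spokoiny, and Ulyanov (2026), and Zhilova (2026) treat balls and ellipsoids in high dimension. Liu, Liu, Shao, Shi, and Xu (2026) give sharp rates for degenerate U-statistics with a fixed kernel, and Rempa{\l}a and Weso{\l}owski (2016) study Pearson's statistic with a growing number of cells.

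For Markov chains, Lezaud (2001) and Kloeckner (2019) prove one-dimensional Berry--Esseen inequalities under a spectral gap, and Atchad\'e and Cattaneo (2011) prove limit theorems for quadratic forms. Among multivariate results, Wu, Wei, and Rinaldo (2025) bound the Wasserstein and convex distances. Wu, Le, Kuchibhotla, and Rinaldo (2026) obtain a rate of about $n^{-1/4}$ on rectangles, and Zhang and Xie (2026) obtain $n^{-1/2}$ in Wasserstein distances for fixed dimension. The multivariate bounds depend on the dimension and on further characteristics of the chain, and they do not identify the run length that $V_n$ needs.

We show that a single characteristic of the chain, a commute time $\tau$, controls the distribution of every quadratic statistic. The approximating law must be changed for this to be true. The variability of the next move depends on the current state, and this adds to $V_n$ a term that is linear in the frequencies. The term disappears in the limit for a fixed chain, but it can be the dominant one when $m$ is large. With it included, the error is at most $C\sqrt{\tau/n}$, and we prove a matching lower bound for each chain. To our knowledge neither bound has appeared before.

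Section 2 defines $\tau$ and collects auxiliary results. Section 3 proves the upper and lower bounds and describes the resulting test. Section 4 works out two samplers, and Section 5 discusses the scope of the results.

\begin{center}
2. PRELIMINARIES
\end{center}

Let $\{X_t,\ t\ge1\}$ be an irreducible chain on $S$, with $m\ge2$, transition matrix $P$ and stationary distribution $\pi$. Put $d=m-1$. A subscript $i$ on $\Pr$, $\E$, $\var$ or $\cov$ means $X_1=i$. We write $\pi(g)=\sum_i\pi_ig(i)$ and $\osc(g)=\max g-\min g$. The symbols $|\cdot|$, $\|\cdot\|$, $\|\cdot\|_{\rm op}$ and $\|\cdot\|_p$ denote the Euclidean, Frobenius, operator and $L^p$ norms, and $d_K$ is the Kolmogorov distance. The vectors $Z,Z^*$ are standard normal in $\R^d$, independent of each other and of the chain. Constants $C,c>0$ are absolute, $C_p$ depends only on $p$, and $\asymp$ denotes equality up to absolute factors.

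\begin{definition}
For $g:S\to\R$ let
\[
\mathcal D(g)=\sum_i\pi_i\var_i\big(g(X_2)\big)=\pi(g^2)-\pi\big((Pg)^2\big),
\]
and define $\tau=\sup\{\osc(g)^2:\mathcal D(g)\le1\}$.
\end{definition}

The form $\mathcal D$ is the Dirichlet form of $P^*P$, where $P^*$ is the time reversal of $P$ (Fill 1991). By the Dirichlet principle (Aldous and Fill 2002, Chapter 3), $\tau$ is the largest expected time that the chain $P^*P$ needs to go from one state to another and back. Under detailed balance $P^*P=P^2$. If $t_{\rm com}$ is the largest commute time of $P$ and $\vartheta_{\min}$ its smallest eigenvalue, then
\[
t_{\rm com}/2\le\tau\le t_{\rm com}/(1+\vartheta_{\min}).
\]
Thus $\tau$ is finite for every chain covered by Cosma and Asgharian, and for a lazy chain in detailed balance it is comparable to the largest hitting time. From now on we assume only that $\tau<\infty$. Since $\mathcal D(g)\le\var_\pi(g)\le\osc(g)^2/4$, we have $\tau\ge4$. Put $\ell=\lceil\tau\rceil$.

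\begin{lemma}\label{chain}
\begin{enumerate}
\item[(a)] $\osc(P^\ell g)\le\osc(g)/2$ for every $g$.
\item[(b)] If $\chi_j-P\chi_j=\I(\cdot=j)/\pi_j-1$, then $\osc(\chi_j)\le2\tau$ and $\mathcal D(\chi_j)\le4\tau$.
\item[(c)] For $\psi\ge0$ and any starting state, $\|\ell^{-1}\sum_{t=1}^\ell\psi(X_t)\|_p\le C_p\,\pi(\psi)$.
\end{enumerate}
\end{lemma}

\pf The oscillation of $P^tg$ is nonincreasing in $t$, so
\[
\ell\osc(P^\ell g)^2\le\tau\sum_{t\ge0}\mathcal D(P^tg)\le\tau\var_\pi(g)\le\tau\osc(g)^2/4 .
\]
This proves (a). Next, $\mathcal D(g)=2\pi(g(g-Pg))-\pi((g-Pg)^2)$. Hence
\[
\osc(\chi_j)^2/\tau\le\mathcal D(\chi_j)\le2\{\chi_j(j)-\pi(\chi_j)\}\le2\osc(\chi_j),
\]
which gives (b). By telescoping, (b) yields $\sum_{t=0}^{\ell-1}P^t(i,j)\le(\ell+2\tau)\pi_j\le3\ell\pi_j$. For integer $p$, order the time indices and apply the Markov property, as in Khasminskii's lemma, to get $\E_i(\sum_{t\le\ell}\psi(X_t))^p\le p!\,(3\ell\pi(\psi))^p$.
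\QED

We use four published inequalities. First, for a martingale $M$ started at zero, with predictable variation $\langle M\rangle$, and $p\ge2$ (Burkholder 1973),
\begin{equation}\label{burk}
\big\|\max_t|M_t|\big\|_p\le C_p\Big(\|\langle M\rangle\|_{p/2}^{1/2}+\big\|\max_t|M_t-M_{t-1}|\big\|_p\Big).
\end{equation}
The next two concern a nonconstant polynomial $Q$ of degree at most two. For $\delta>0$,
\begin{equation}\label{anti}
\Pr\{|Q(Z)|\le\delta^2\|Q(Z)\|_2\}\le C\delta,\qquad
\Pr\{|Q(Z)|\le\delta|\nabla Q(Z)\T Z^*|\}\le C\delta;
\end{equation}
see Carbery and Wright (2001) and Kane (2011, Lemma 9), respectively. The fourth is the Landau--Kolmogorov inequality on an interval. If $\varphi\in C^7[0,1]$, $0<\omega\le1$, $|\varphi|\le K\omega^7$ and $|\varphi^{(7)}|\le K$, then
\begin{equation}\label{LK}
|\varphi^{(\nu)}|\le CK\omega^{7-\nu},\qquad1\le\nu\le6 .
\end{equation}
We also use the standard bound $\|Q(Z)\|_p\le C_p\|Q(Z)\|_2$.

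\begin{definition}
Fix a spectral decomposition of a symmetric matrix $A$. The matrix $A^\circ$ is obtained by setting to zero one copy of the largest eigenvalue, if it is positive, and one copy of the smallest, if it is negative. The matrix $A^\flat$ is obtained by setting to zero the $\min(40,d)$ eigenvalues of largest modulus.
\end{definition}

The matrix $A^\flat$ appears only in proofs. In the next two lemmas, $Q(x)=x\T Ax+a\T x+a_0$.

\begin{lemma}\label{smooth}
Let $H$ be a half-space or $\R^d$, and put
\[
F(u,v,x)=\Pr\{Q(Z+u)+v\T(Z+u)+x\le0,\ Z+u\in H\}.
\]
If $\|A^\flat\|=1$, then $F\in C^7$, and its derivatives of order at most seven along unit vectors are bounded by $C(1+|u|)^8$. For arbitrary $A$, the same is true of $u\mapsto F(u,0,0)$.
\end{lemma}

\pf The last assertion follows by differentiating the normal density. For the first, replace the indicator of $(-\infty,0]$ by $\psi(t)=\Phi(-t/\delta)$, where $\Phi$ is the standard normal distribution function. Differentiate at most eight times, each time along a unit vector in one of the three arguments, and let the $u$-derivatives act on the normal density. The result has the form
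\[
\E\big[Y\,\I(Z+u\in H)\,\psi^{(r)}(\tilde Q(Z))\big].
\]
Here $\tilde Q$ has quadratic part $A$, and $Y$ is a polynomial in at most eight linear forms of $Z$ with $\E|Y|\le C(1+|u|)^8$. This settles the case $r=0$.

For $r\ge1$, condition on these forms and on the coordinate normal to $H$. The quadratic part becomes $\Pi A\Pi$, where $\Pi$ is an orthogonal projection of corank at most 9, and $A-\Pi A\Pi$ has rank at most 18. Let $\alpha_1\ge\alpha_2\ge\cdots$ be the singular values of $A$. By Weyl's inequality, the conditional characteristic function of $\tilde Q(Z)$ has modulus at most
\[
\prod_{k>18}(1+4\theta^2\alpha_k^2)^{-1/4}\le\{1+(4\theta^2)^{20}/20!\}^{-1/4}\le C(1+|\theta|)^{-10}.
\]
The first inequality holds because, after any 19 of the numbers $\alpha_k^2$, $k>18$, are deleted, the rest sum to at least $\|A^\flat\|^2=1$. Their twentieth elementary symmetric polynomial is therefore at least $1/20!$.

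So the conditional density and its first seven derivatives are bounded by $C$. Integrating by parts and using $\int|\psi'|=1$, we bound the conditional mean of $\psi^{(r)}(\tilde Q(Z))$ by $C$. All bounds are uniform in $\delta$, and $\tilde Q(Z)$ has no atoms. Let $\delta\to0$ and apply the Arzel\`a--Ascoli theorem.
\QED

\begin{lemma}\label{perturb}
If $A^\circ\ne0$, then $d_K\big(Q(Z)+v\T Z,\,Q(Z)\big)\le C|v|/\|A^\circ\|$ for all $v\in\R^d$.
\end{lemma}

\pf If $A^\flat\ne0$, Lemma \ref{smooth} with $u=0$ gives, after scaling, the bound $C|v|/\|A^\flat\|$. Put $\alpha=\|A^\circ\|_{\rm op}$. Since $\|A^\circ\|\le\|A^\flat\|+\sqrt{40}\,\alpha$, it remains to prove the bound $C|v|/\alpha$.

The matrix $A$ has two eigenvalues of the same sign and of modulus at least $\alpha$. Condition on all coordinates of $Z$ except those in the corresponding plane, and let $Y$ be the contribution of the fixed coordinates to $v\T Z$. In the plane, the set $\{|Q-x|\le t\}$ has area at most $Ct/\alpha$. Splitting the plane into annuli of unit width about the origin gives
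\[
\Pr\{|Q(Z)-x|\le|v\T Z|\}\le C\sum_{k\ge1}e^{-(k-1)^2/2}\,\frac{k|v|+\E|Y|}{\alpha}\le\frac{C|v|}\alpha .
\]
The left side bounds the difference of the two distribution functions at $x$.
\QED

\begin{center}
3. COMMUTE TIMES AND CONVERGENCE DIAGNOSTICS
\end{center}

Choose functions $g_1,\dots,g_d$ that are orthonormal for $\mathcal D$, and put
\[
g=(g_1,\dots,g_d)\T,\qquad h=g-Pg,\qquad\Gamma_i=\cov_i\big(g(X_2)\big).
\]
Then
\begin{equation}\label{basic}
\sum_i\pi_i\Gamma_i=I,\qquad\max_{i,j}|g(i)-g(j)|^2=\tau .
\end{equation}
The coordinates of $h$ form a basis of the functions with $\pi$-mean zero. Hence
\[
U_n=n^{-1/2}\sum_{t=1}^nh(X_t)
\]
is a linear reparametrization of $\sqrt n(\hat\pi-\pi)$, with limit $\Normal(0,I)$. Every quadratic polynomial in $\hat\pi$ can be written as
\begin{equation}\label{Q}
Q(U_n),\qquad Q(u)=u\T Au+a\T u+a_0,\quad A=A\T .
\end{equation}
This includes Pearson's statistic. It also includes $V_n$ when the energies do not match the stationary distribution, which is the case relevant to power. When they do match, we can rotate the basis so that
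\[
V_n=\sum_{k=1}^d\lambda_kU_{n,k}^2,\qquad\lambda_1\ge\dots\ge\lambda_d>0,
\]
and the $\lambda_k$ are the weights of the limit law.

For symmetric $B$, the function $i\mapsto\tr(B\Gamma_i)-\tr B$ has $\pi$-mean zero. There is thus a unique vector $\beta(B)$, linear in $B$, such that
\begin{equation}\label{beta}
\tr(B\Gamma_i)-\tr B=\beta(B)\T h(i),\qquad i\in S .
\end{equation}
Its squared length is the asymptotic variance of $n^{-1/2}\sum_{t\le n}\tr(B\Gamma_{X_t})$. For a unit vector $e$, the function $\beta(ee\T)\T g$ equals, up to a constant, the convex combination $\sum_j\pi_j(e\T\Gamma_je)\chi_j$. Lemma \ref{chain}(b) therefore gives
\begin{equation}\label{rankone}
|\beta(ee\T)|\le2\sqrt\tau .
\end{equation}

\begin{flushleft}
3.1 Theoretical approach
\end{flushleft}

\begin{theorem}\label{main}
There is an absolute constant $C$ such that, for every finite irreducible chain with $\tau<\infty$, every starting distribution, every $n\ge1$ and every $Q$ as in \eqref{Q},
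\[
d_K\Big(Q(U_n),\ Q(Z)+n^{-1/2}\beta(A^\circ)\T Z\Big)\le C\sqrt{\tau/n}.
\]
In particular, with $b=\beta\big(\diag(0,\lambda_2,\dots,\lambda_d)\big)$,
\begin{equation}\label{Vn}
\sup_x\Big|\Pr\{V_n\le x\}-\Pr\Big\{\sum_{k=1}^d\Big(\lambda_kZ_k^2+\frac{b_kZ_k}{\sqrt n}\Big)\le x\Big\}\Big|\le C\sqrt{\frac\tau n}.
\end{equation}
\end{theorem}

The proof applies Lindeberg's replacement method to blocks of $\ell$ iterations. It uses the martingale approximation of Gordin and Lif\v sic (1978), corrected test functions as in Papanicolaou, Stroock, and Varadhan (1977), and a recursion of the kind used by Bolthausen (1982) and G\"otze (1991). The main device is to carry a compensated quadratic form as an extra coordinate, whose increments over a block have moments free of $m$.

\medskip
\pf We may assume that $X_1=i$, that $n\ge\ell$ and that $Q$ is not constant. Put $B=A^\flat$, and multiply $Q$ by a positive number so that $\|B\|\in\{0,1\}$.

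\step{Step 1. Block increments.}
On $\R^d\times\R$ define
\[
(w,\eta)\oplus(y,\zeta)=(w+y,\ \eta+\zeta+2w\T By).
\]
This is a commutative group, and the dilations $(y,\zeta)^{(r)}=(ry,r^2\zeta)$, $r>0$, are automorphisms. The variables
\[
G_s=\big(\sqrt s\,Z,\ s(Z\T BZ-\tr B)\big)
\]
have laws $\mathcal G_s$ that form a convolution semigroup. We write convolution as a product, write $1$ for the unit mass at the origin, and put $\mu\Psi(z)=\int\Psi(z\oplus\xi)\,\mu(d\xi)$.

Call a signed measure $\mu$ \emph{tame} if
\[
\int(1+|e\T y|+|\zeta|)^p\,d|\mu|\le C_p\qquad\text{for all }p\ge2\text{ and all unit vectors }e .
\]
Only a bounded number of operations will be performed on such measures, so the constants stay absolute. By Minkowski's inequality, tameness implies
\begin{equation}\label{HS}
\int|Ly|^p\,d|\mu|\le C_p\|L\|^p\qquad\text{for every matrix }L .
\end{equation}
The laws $\mathcal G_s$, $0\le s\le1$, are tame. Define
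\[
\Delta_t=\ell^{-1/2}\{g(X_{t+1})-Pg(X_t)\},\qquad
\zeta_t=\Delta_t\T B\Delta_t-\ell^{-1}\tr(B\Gamma_{X_t}).
\]
These are martingale differences, and $|\Delta_t|\le1$ by \eqref{basic}. The $\oplus$-sum of $(\Delta_t,\zeta_t)$ over $t\le r$ is $(Y_r,J_r)$, where $Y_r=\sum_{t\le r}\Delta_t$ and
\begin{equation}\label{J}
J_r=Y_r\T BY_r-\ell^{-1}\sum_{t\le r}\tr(B\Gamma_{X_t})=\sum_{t\le r}\zeta_t+2\sum_{t\le r}Y_{t-1}\T B\Delta_t .
\end{equation}

We claim that the law of $(Y_r,J_r)$ is tame for $r\le\ell$, from any starting state. The predictable variation of $e\T Y$ is $\ell^{-1}\sum_te\T\Gamma_{X_t}e$. Lemma \ref{chain}(c), \eqref{burk} and Minkowski's inequality thus give
\begin{equation}\label{maxY}
\big\|\max_{r\le\ell}|LY_r|\big\|_p\le C_p\|L\| .
\end{equation}
The first martingale on the right of \eqref{J} has increments bounded by 2 and predictable variation at most $\ell^{-1}\sum_t\tr(B^2\Gamma_{X_t})$. Lemma \ref{chain}(c) and \eqref{burk} bound its moments.

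The second martingale has increments at most $2\max_r|BY_r|$. If $N_j$ is the number of $t\le\ell$ with $X_t=j$, its predictable variation is at most
\[
4\sum_j\frac{N_j}\ell\max_{r\le\ell}|\Gamma_j^{1/2}BY_r|^2 .
\]
By the Cauchy--Schwarz inequality, Lemma \ref{chain}(c) and \eqref{maxY}, the $L^p$ norm of this sum is at most $C_p\sum_j\pi_j\|\Gamma_j^{1/2}B\|^2=C_p\|B\|^2$. Another use of \eqref{burk} proves the claim.

Give the coordinates of $y$ degree one, and give $\zeta$ degree two. We say that $\mu$ has \emph{order $\nu$} if it is tame and annihilates all polynomials of degree less than $\nu$. If $\tilde\mu$ is tame, then for fixed $(y,\zeta)$,
\begin{equation}\label{prod}
\int\big(1+|e\T(y+\tilde y)|+|\zeta+\tilde\zeta+2y\T B\tilde y|\big)^p\,d|\tilde\mu|\le C_p(1+|e\T y|+|\zeta|+|By|)^p .
\end{equation}
With \eqref{HS}, this shows that products of tame measures are tame. Orders add under products, because $\oplus$ respects degrees.

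\step{Step 2. Smoothed indicators.}
Let $\mathcal Q$ be the class of nonconstant functions
\[
q(w,\eta)=w\T(A_q-B_q)w+\|B_q\|\eta+a_q\T w+c_q ,
\]
where $a_q,c_q$ are arbitrary and $(A_q,B_q)$ is either $(A,B)$ or $(0,0)$. In the second case we call $q$ linear. For $z=(w,\eta)$ put $v_q(z)=2A_qw+a_q$. Then
\begin{equation}\label{shift}
q(z\oplus(y,\zeta))=q(z)+v_q(z)\T y+y\T(A_q-B_q)y+\|B_q\|\zeta .
\end{equation}
Let $\sigma_r^q(z)=r|v_q(z)|+r^2\|A_q\|$. Since $A_q-B_q$ has rank at most 40, every random $\xi$ with a tame law satisfies
\begin{equation}\label{move}
\big\|q(z\oplus\xi^{(r)})-q(z)\big\|_2\le C\sigma^q_r(z),\qquad
\big\|\,|v_q(z\oplus\xi^{(r)})-v_q(z)|\,\big\|_2\le Cr\|A_q\| .
\end{equation}
Let $\rho_q(z)$ be the unique $r\ge0$ for which $\sigma_r^q(z)=|q(z)|$, and put $\omega_r^q=\min\{1,(r/\rho_q)^2\}$. Note that
\begin{equation}\label{ratio}
\sigma_r^q(z)/|q(z)|\le r/\rho_q(z)\qquad\text{if }\rho_q(z)\ge r>0 .
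\end{equation}

Our test functions are $\Psi_0=\I(q\le0,\ l\le0)$, with $q,l\in\mathcal Q$ and $l$ linear; the condition on $l$ may be absent. Put $\Psi_s=\mathcal G_s\Psi_0$ and $\omega_r=\max(\omega_r^q,\omega_r^l)$. We claim that, for $s\ge1$ and $\mu$ of order $\nu\in\{1,\dots,6\}$,
\begin{equation}\label{key}
|\mu\Psi_s(z)|\le Cs^{-\nu/2}\omega_{\sqrt s}(z),\qquad|\Psi_s(z)-\Psi_0(z)|\le C\omega_{\sqrt s}(z).
\end{equation}

Fix $z$ and $s$, and write $\omega=\omega_{\sqrt s}(z)$. Let $\Pi$ be the orthogonal projection onto the span of $v_q(z)$, $a_l$ and the range of $A_q-B_q$. Its rank is at most 42. For $\xi=(y,\zeta)$ put
\[
y_1=\Pi y,\qquad y_2=y-y_1,\qquad R=1+|y_1|+|By|+|\zeta|^{1/2},
\]
and let $\varphi(t)=\Psi_s(z\oplus\xi^{(t\sqrt s)})$ for $0\le t\le1$. We have $v_q(z)\T y_2=0$ and $A_qy_2=B_qy_2$. So \eqref{shift} gives
\begin{equation}\label{expand}
s^{-1}q\big(z\oplus\xi^{(t\sqrt s)}\oplus G_s\big)=Q_0(Z+ty_1)+2t(B_qy_2)\T(Z+ty_1)+t^2\theta ,
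\end{equation}
where
\begin{align*}
Q_0(x)&=x\T A_qx-\tr B_q+s^{-1/2}v_q(z)\T x+s^{-1}q(z),\\
\theta&=\|B_q\|\zeta-2y_1\T B_qy+y_1\T B_qy_1 .
\end{align*}
The condition on $l$ says that $Z+ty_1$ lies in a half-space not depending on $t$ or $\xi$. Thus $\varphi(t)=F(ty_1,2tB_qy_2,t^2\theta)$, with $F$ as in Lemma \ref{smooth}; the last two arguments vanish if $B_q=0$. Since $|B_qy_2|\le R\|B_q\|$ and $|\theta|\le3R^2\|B_q\|$, the lemma and the chain rule give $|\varphi^{(7)}|\le CR^{28}$.

We also have $|\tr(A_q-B_q)|\le C\|A_q\|$ and $\|B_q\|\le\|A_q\|$. Hence \eqref{expand} implies
\[
\big\|q(z\oplus\xi^{(t\sqrt s)}\oplus G_s)-q(z)\big\|_{14}\le CR^2\sigma^q_{\sqrt s}(z),
\]
and the same holds for $l$. The indicator can differ from $\Psi_0(z)$ only if $q$ moves by at least $|q(z)|$ or $l$ moves by at least $|l(z)|$. Markov's inequality and \eqref{ratio} give
\[
|\varphi(t)-\Psi_0(z)|\le CR^{28}\omega^7 .
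\]
The choice $\xi=0$ proves the second part of \eqref{key}. By \eqref{LK}, $|\varphi^{(\nu)}|\le CR^{28}\omega$ for $1\le\nu\le6$.

Now expand $\Psi_s(z\oplus\xi)=\varphi(s^{-1/2})$ about $t=0$, with remainder of order $\nu$. Each coefficient $\varphi^{(k)}(0)$, $k<\nu$, is a polynomial in $\xi$ of degree at most $k$, so $\mu$ annihilates it. The remainder is at most $Cs^{-\nu/2}R^{28}\omega$, and $\int R^{28}\,d|\mu|\le C$ by \eqref{HS}. This proves \eqref{key}.

\step{Step 3. Correctors.}
Let $\mu_{ij}=\Pr_i\{(Y_\ell,J_\ell)\in\cdot\,,\ X_{\ell+1}=j\}$ and $\mathcal G=\mathcal G_1$. For a family of measures $\mathcal M=(\mathcal M_i)_{i\in S}$ define
\begin{gather*}
(\mathcal T\mathcal M)_i=\sum_j\mu_{ij}\mathcal M_j,\qquad\overline{\mathcal M}=\sum_j\pi_j\mathcal M_j,\\
(\mathcal F\mathcal M)_i=\sum_{k\ge0}\sum_j\{P^{k\ell}(i,j)-\pi_j\}\mathcal M_j,\\
(\mathcal R\mathcal M)_i=\sum_j\{\mu_{ij}-P^\ell(i,j)1\}\mathcal M_j-(\mathcal G-1)\mathcal M_i .
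\end{gather*}
The order of a family is understood uniformly in $i$. By Lemma \ref{chain}(a), the coefficients in $(\mathcal F\mathcal M)_i$ have absolute sum at most 4, so $\mathcal F$ preserves order.

The map $\mathcal R$ raises order by one. Indeed, $\mathcal G-1$ and each measure in braces have total mass zero. Tameness follows by applying \eqref{prod} to $\mathcal M_j$ and then integrating against $\sum_j\mu_{ij}$, which is tame by Step 1. From $(I-P^\ell)\mathcal F\mathcal M=\mathcal M-\overline{\mathcal M}$ we obtain
\begin{equation}\label{corr}
(\mathcal T-\mathcal G)\mathcal F\mathcal M=\overline{\mathcal M}-\mathcal M+\mathcal R\mathcal F\mathcal M .
\end{equation}

The family $\mathcal M=(\mathcal T-\mathcal G)1$ has order 2, since $\E_iY_\ell=0$. Its average $\overline{\mathcal M}$ has order 3, since $\E_\pi Y_\ell Y_\ell\T=I$ and $\E_\pi J_\ell=0$. So $\mathcal N=\overline{\mathcal M}+\mathcal R\mathcal F\mathcal M$ has order 3. Put
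\[
\mathcal A=1+\mathcal F\mathcal M+\mathcal F\mathcal N,\qquad\mathcal K=\overline{\mathcal N},\qquad\mathcal E=\mathcal R\mathcal F\mathcal N .
\]
Then $\mathcal A-1$, $\mathcal K$ and $\mathcal E$ have orders 2, 3 and 4, and $\mathcal K$ does not depend on the state. Two uses of \eqref{corr} give
\begin{equation}\label{eigen}
\mathcal T\mathcal A=\mathcal G\mathcal A+\mathcal K+\mathcal E .
\end{equation}

\step{Step 4. Replacement.}
Let $N=\lfloor n/\ell\rfloor$ and $\Xi_k=(Y_{k\ell},J_{k\ell})$. The pairs $(X_{k\ell+1},\Xi_k)$ form a Markov chain with transition operator $\mathcal T\phi(i,\cdot)=\sum_j\mu_{ij}\phi(j,\cdot)$. Define
\[
\kappa=\sup\frac{\sqrt{k+1}}r\,\Pr_i\{\rho_q(\Xi_k)\le r\},
\]
where the supremum is over $i\in S$, $q\in\mathcal Q$, $r\ge1$ and $0\le k\le N$. It is finite, being at most $\sqrt{N+1}$. Integrating the tail of $\omega_r$ gives
\begin{equation}\label{omega}
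\E_i\,\omega_r(\Xi_k)\le4\kappa r/\sqrt{k+1},\qquad r\ge1 .
\end{equation}

Fix $r\ge1$ and $1\le k\le N$, and put $\phi_t(i,\cdot)=\mathcal A_i(1+t\mathcal K)\Psi_{r^2+t}$ for $t=0,\dots,k$. The factor $1+t\mathcal K$ is a one-term Edgeworth correction. By \eqref{eigen} and commutativity,
\[
\mathcal T\phi_t-\phi_{t+1}=\big\{\mathcal E+\mathcal K(1-\mathcal G\mathcal A)+t\,\mathcal K(\mathcal K+\mathcal E)\big\}\Psi_{r^2+t}.
\]
The first two measures have order 4, and $\mathcal K(\mathcal K+\mathcal E)$ has order 6. Hence \eqref{key} bounds this difference by $C(r^2+t)^{-2}\omega_{\sqrt{r^2+t}}$. Evaluating it after $k-1-t$ blocks, summing over $t$ and using \eqref{omega}, we find
\[
\big|\E_i\phi_0(X_{k\ell+1},\Xi_k)-\phi_k(i,0)\big|\le C\kappa\sum_{t=0}^{k-1}\frac1{(r^2+t)^{3/2}\sqrt{k-t}}\le\frac{C\kappa}{r\sqrt k}.
\]
The last inequality follows by splitting the sum at $t=k/2$. Again by \eqref{key}, $|\phi_0-\Psi_{r^2}|\le Cr^{-2}\omega_r$ and $|\phi_k-\Psi_{r^2+k}|\le Ck^{-1/2}$. Therefore
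\begin{equation}\label{compare}
\big|\E_i\Psi_{r^2}(\Xi_k)-\Psi_{r^2+k}(0)\big|\le C(1+\kappa/r)/\sqrt k .
\end{equation}

\step{Step 5. The constant $\kappa$ is bounded.}
Fix $q\in\mathcal Q$ and $r\ge1$. Put $l(z)=v_q(z)\T Z^*$, and for a constant $K\ge1$ consider the random set
\[
D=\big\{z:\ |q(z)|\le K\big(r|l(z)|+r^2\|A_q\|\big)\big\}.
\]
Suppose that $\rho_q(z)\le r$, and let $\tilde z=z\oplus G_{r^2}$. By \eqref{move}, with probability at least $1/2$ we have both $|q(\tilde z)|\le C\sigma_r^q(z)$ and $\sigma^q_r(z)\le C\sigma^q_r(\tilde z)$. Given $\tilde z$, the event $|l(\tilde z)|\ge|v_q(\tilde z)|$ has probability at least $1/4$. For a suitable absolute $K$, it follows that
\[
\I\{\rho_q(z)\le r\}\le8\,\Pr\{z\oplus G_{r^2}\in D\}.
\]

Now condition on $Z^*$. If $A_q=0$, then $D$ is a slab, and its indicator is a difference of two test functions. Otherwise $l$ is almost surely a nonconstant linear function. Splitting by the sign of $l$ expresses the indicator of $D$ as a signed sum of four test functions, built from $\pm l$ and $q\pm Krl\pm Kr^2\|A_q\|\in\mathcal Q$. These identities hold off boundary sets, which Gaussian smoothing ignores. So \eqref{compare} gives, with $s=k+r^2$,
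\[
\Pr_i\{\rho_q(\Xi_k)\le r\}\le8\,\Pr\{G_s\in D\}+C(1+\kappa/r)/\sqrt k .
\]

The polynomial $Q_1(Z)=q(G_s)$ has gradient $\sqrt s\,v_q(G_s)$, and $\|Q_1(Z)\|_2\ge s\|A_q\|$. With $\delta=r/\sqrt s$, the event $G_s\in D$ implies
\[
|Q_1(Z)|\le2K\delta|\nabla Q_1(Z)\T Z^*|\quad\text{or}\quad|Q_1(Z)|\le2K\delta^2\|Q_1(Z)\|_2 .
\]
By \eqref{anti} its probability is at most $C\delta$. We conclude that, for an absolute $C_0\ge1$,
\[
\sqrt{k+1}\,\Pr_i\{\rho_q(\Xi_k)\le r\}\le C_0(r+\kappa/r),\qquad r\ge1,\quad0\le k\le N,
\]
the case $k=0$ being trivial. Put $r_0=2C_0$. Use this bound at $r$ when $r\ge r_0$, and at $r_0$ when $r<r_0$. The result is $\kappa\le C_0r_0+\kappa/2$. Since $\kappa$ is finite, $\kappa\le4C_0^2$.

\step{Step 6. Return to $U_n$.}
Put $T=n/\ell$. We have $\sqrt T\,U_n=Y_n+u$, where $u=\ell^{-1/2}\{g(X_1)-g(X_{n+1})\}$ satisfies $|u|\le1$. Define
\[
q(w,\eta)=w\T(A-B)w+\|B\|\eta+\sqrt T\,a\T w+T(a_0+\tr B),
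\]
so that $q(G_T)=TQ(Z)$. By \eqref{beta} and \eqref{J},
\[
q^*:=T\big\{Q(U_n)-n^{-1/2}\beta(B)\T U_n\big\}=q(Y_n,J_n)+v_q(Y_n,J_n)\T u+u\T Au .
\]
Given the first $N$ blocks, $(Y_n,J_n)=\Xi_N\oplus\xi$, where $\xi$ has a tame law. By \eqref{move}, the conditional $L^2$ norm of $q^*-q(\Xi_N)$ is at most $C\sigma_1^q(\Xi_N)$. Take $\Psi_0=\I(q\le0)$. Chebyshev's inequality, \eqref{ratio} and the second part of \eqref{key} give
\[
\big|\Pr_i\{q^*\le0\}-\E_i\Psi_1(\Xi_N)\big|\le C\,\E_i\omega_1(\Xi_N)\le C/\sqrt N .
\]
By \eqref{compare}, $\E_i\Psi_1(\Xi_N)$ is within $C/\sqrt N$ of $\Psi_{N+1}(0)$. By \eqref{key} with $\mu=\mathcal G_{N+1-T}-1$, the latter is within $C/\sqrt N$ of $\Psi_T(0)=\Pr\{Q(Z)\le0\}$.

These bounds do not depend on $a$ or $a_0$. Replacing $a$ by $a+n^{-1/2}\beta(B)$ and $a_0$ by $a_0-x$, we obtain
\[
d_K\big(Q(U_n),\ Q(Z)+n^{-1/2}\beta(B)\T Z\big)\le C\sqrt{\tau/n}.
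\]
If $A^\circ=0$, then $B=0$ and we are done. Otherwise $A^\circ-B$ has rank at most 42 and operator norm at most $\|A^\circ\|_{\rm op}$. So \eqref{rankone} gives $|\beta(A^\circ)-\beta(B)|\le C\sqrt\tau\,\|A^\circ\|$. Lemma \ref{perturb} allows us to replace $\beta(B)$ by $\beta(A^\circ)$ at a cost of $C\sqrt{\tau/n}$.
\QED

The next theorem determines the worst-case error of each individual chain, with and without the linear term. Put
\[
\tau_*=\sup\{|\beta(B)|^2:\ B=B\T,\ \|B\|\le1\}.
\]

\begin{theorem}\label{sharp}
For every chain as in Theorem \ref{main} and every $n\ge\tau$, with suprema taken over starting states and over all $Q$ in \eqref{Q},
\begin{align*}
\sup d_K\big(Q(U_n),\,Q(Z)+n^{-1/2}\beta(A^\circ)\T Z\big)&\asymp\sqrt{\tau/n},\\
\sup d_K\big(Q(U_n),\,Q(Z)\big)&\asymp\min\big\{1,\sqrt{(\tau+\tau_*)/n}\big\}.
\end{align*}
\end{theorem}

\pf The upper bounds follow from Theorem \ref{main} and Lemma \ref{perturb}. Write $\epsilon=\sqrt{\tau/n}$. We first show that a linear $Q$ already has error at least $c\epsilon$.

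Choose states $i,j$ and a unit vector $e$ with $e\T(g(i)-g(j))=\sqrt\tau$. Put $S_n=\sum_{t\le n}e\T h(X_t)$, and let $\delta_n$ be the maximum of $d_K(S_n/\sqrt n,Z_1)$ over starting states. For an integer $K\ge1$ let $r=K\ell$, suppose that $n\ge2r$, and define
\[
\psi_k(x)=\E_k\Phi(x+S_{n-r}/\sqrt n),\qquad k\in S .
\]
Then $|\psi_k''|\le1$. Theorem \ref{main} gives $|\psi_k(0)-1/2|\le C\epsilon$ and $|\psi_k'(0)-c_1|\le C\epsilon$, where $c_1=\E\Phi'(\sqrt{1-r/n}\,Z_1)\ge1/4$. By \eqref{maxY} and \eqref{basic}, $\E_kS_r^2\le C_K\tau$. The Markov property and Taylor's formula yield
\[
\big|\E_k\Phi(S_n/\sqrt n)-\E_k\psi_{X_{r+1}}(0)-c_1\E_kS_r/\sqrt n\big|\le C_K\epsilon^2 .
\]
By Lemma \ref{chain}(a), $\E_k\psi_{X_{r+1}}(0)$ varies with $k$ by at most $C2^{-K}\epsilon$. Since $\E_kS_r=e\T(g-P^rg)(k)$, the same lemma gives $\E_iS_r-\E_jS_r\ge\sqrt\tau/2$. Therefore
\[
2\delta_n\ge\E_i\Phi(S_n/\sqrt n)-\E_j\Phi(S_n/\sqrt n)\ge\epsilon/8-C2^{-K}\epsilon-C_K\epsilon^2 .
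\]
Fixing $K$ large, we get $\delta_n\ge\epsilon/32$ whenever $n\ge K_1\tau$, for an absolute integer $K_1$. Conditioning at time $n+1$ shows that $\delta_{n+n'}\le\delta_n+\delta_{n'}$. Hence $\delta_n\ge\delta_{K_1n}/K_1\ge c\epsilon$ for all $n\ge\tau$.

Let $\delta$ denote the second supremum in the theorem. As $\delta\ge c\epsilon$, it remains to show that $\delta\ge c\min(1,\sqrt{\tau_*/n})-C\epsilon$. Take $A$ with $\|A\|=1$ and $|\beta(A)|^2=\tau_*$, and put $v=\beta(A^\circ)$. By \eqref{rankone}, $|v|\ge\sqrt{\tau_*}-4\sqrt\tau$, so we may assume that $v\ne0$. Define
\[
Q_t(u)=K^{-1}(u\T Au-\tr A)+t\,v\T u/|v|,\qquad\psi(t)=\E\exp\{-Q_t(Z)^2/2\}.
\]
Theorem \ref{main} approximates $Q_1(U_n)$ by $Q_{1+x}(Z)$, where $x=|v|/(K\sqrt n)$. Uniformly in $t$, the functions $\psi$ and $\psi'$ are within $C/K$ of $(1+t^2)^{-1/2}$ and its derivative. For a large absolute $K$, this gives $\psi(1)-\psi(1+x)\ge c\min(1,x)$. The function $\exp(-y^2/2)$ has total variation 2, so $d_K(Q_1(Z),Q_{1+x}(Z))\ge c\min(1,x)/2$. The triangle inequality finishes the proof.
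\QED

For $V_n$ itself we can say exactly when the uncorrected limit may be used, provided that $n$ is large compared with $\tau$.

\begin{corollary}\label{iff}
Let $\Lambda^2=\sum_k\lambda_k^2$. For every chain as above,
\[
d_K\Big(V_n,\sum_k\lambda_kZ_k^2\Big)\le C\sqrt{m\tau/n}.
\]
Along any sequence of chains, starting distributions and run lengths with $n/\tau\to\infty$, this distance tends to zero if and only if $|b|^2/(n\Lambda^2)\to0$.
\end{corollary}

\pf By \eqref{rankone}, $\tau_*\le4d\tau$, so the bound follows from Theorem \ref{main} and Lemma \ref{perturb}. For the second assertion, \eqref{Vn} reduces the problem to comparing $Y=\sum_k\lambda_kZ_k^2$ with $\tilde Y=Y+n^{-1/2}b\T Z$. Put $\delta=|b|/(\sqrt n\Lambda)$. Chebyshev's inequality at level $\sqrt\delta\Lambda$ and \eqref{anti} give $d_K(Y,\tilde Y)\le\delta+C\delta^{1/4}$.

Conversely, $Y$ and $\tilde Y$ have the same mean, and their variances are $2\Lambda^2$ and $(2+\delta^2)\Lambda^2$. After centring and division by the larger standard deviation, both have fourth moments bounded by $C$. So $d_K(Y,\tilde Y)\to0$ forces their variances to merge, that is, $\delta^2/(2+\delta^2)\to0$.
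\QED

\begin{flushleft}
3.2 Implementation
\end{flushleft}

Under detailed balance, let $\vartheta_k$, $k=1,\dots,d$, be the eigenvalues of $P$ other than 1, with eigenfunctions $\phi_k$ orthonormal in $L^2(\pi)$. One may start from $g_k=\phi_k/\sqrt{1-\vartheta_k^2}$. The test then proceeds as follows.
\begin{enumerate}
\item Compute $\tau$ from \eqref{basic}, and choose $n$ large compared with $\tau$.
\item Rotate $g$ so that $V_n$ is diagonal, read off the $\lambda_k$, and solve \eqref{beta} for $b$.
\item Reject if $V_n$ exceeds the $(1-\alpha)$ quantile of $\sum_k(\lambda_kZ_k^2+n^{-1/2}b_kZ_k)$.
\end{enumerate}
By \eqref{Vn}, a sampler with transition matrix $P$ is rejected with probability within $C\sqrt{\tau/n}$ of $\alpha$. This holds with any fixed burn-in, including none.

Cosma and Asgharian go on to use a normal approximation with variance $2\Lambda^2$. The corresponding uniform statement has variance $s^2=2\Lambda^2+|b|^2/n$:
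\begin{equation}\label{normal}
d_K\Big(V_n,\ \Normal\Big(\sum_k\lambda_k,\,s^2\Big)\Big)\le C\sqrt{\tau/n}+3\lambda_1/s .
\end{equation}
To see this, put $A=\diag(\lambda_1,\dots,\lambda_d)$, $a=b/\sqrt n$ and $Y=Z\T AZ-\tr A+a\T Z$. Gaussian integration by parts gives $\E[Y\psi(Y)]=\E[H\psi'(Y)]$, with $H=(2AZ+a)\T(AZ+a)$. Here $\E H=s^2$ and $\var H=8\tr A^4+9|Aa|^2\le9\lambda_1^2s^2$. Stein's bound $d_K(Y/s,Z_1)\le\E|H/s^2-1|$ (Nourdin and Peccati 2009) and \eqref{Vn} give \eqref{normal}.

\begin{center}
4. APPLICATIONS
\end{center}

\begin{flushleft}
4.1 Application 1: a rare state
\end{flushleft}

For independent draws from $\pi$ we have $\Gamma_i=I$ for all $i$. The linear term vanishes, and $\tau=\max_{i\ne j}(\pi_i^{-1}+\pi_j^{-1})$. The error is thus at most $C(n\min_i\pi_i)^{-1/2}$ for every quadratic statistic.

With two states and $\pi_1\le1/2$, the statistic $V_n$ is a function of a binomial count. By Chebyshev's inequality it has an atom of mass at least $c\min\{1,(n\pi_1)^{-1/2}\}$, whereas the approximating law is continuous. So $V_n$ itself attains the order $\min(1,\sqrt{\tau/n})$, for every $\tau\ge4$ and every $n$.

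\begin{flushleft}
4.2 Application 2: a target with two modes
\end{flushleft}

Split $S$ into sets $S_1,S_2$ of $M\ge4$ states each. Let $\pi$ be uniform on each set, with total masses $p_1=1/3$ and $p_2=2/3$, and take $\exp(-E_i)=\pi_i$. With probability $\gamma=M^{-1/2}$ the sampler draws from $\pi$. Otherwise it draws uniformly from the set it currently occupies. This chain satisfies detailed balance.

The centred indicator of $S_1$ has eigenvalue $1-\gamma$, and functions with mean zero on each set have eigenvalue 0. Hence $\tau\asymp M+1/\gamma\asymp m$. These eigenfunctions also diagonalize $V_n$. The weights are $\lambda_1=9(2-\gamma)/(8\gamma)$, together with $1/(2p_1)$ and $1/(2p_2)$, each repeated $M-1$ times. Thus $\Lambda^2\asymp m$.

The squares of an $L^2(\pi)$-orthonormal basis of the mean-zero functions supported on $S_k$ sum to $(M-1)/p_k$ on that set. It follows that
\[
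\tr(A^\circ\Gamma_i)=\frac{M-1}2\sum_{k=1}^2\frac{P(i,S_k)}{p_k^2}.
\]
The values of this function on $S_1$ and $S_2$ differ by $27(1-\gamma)(M-1)/8$. Its asymptotic variance is therefore
\[
|b|^2=\frac{81}{32}(1-\gamma)^2(M-1)^2\,\frac{2-\gamma}\gamma\asymp m^{5/2}.
\]

Let $m\to\infty$ and $n/m\to\infty$. The corrected test has asymptotic level $\alpha$. By Corollary \ref{iff}, the uncorrected approximation is valid if and only if $n/m^{3/2}\to\infty$. If instead $n/m^{3/2}\to0$, then $\Lambda/s\to0$, and \eqref{normal} shows that $(V_n-\sum_k\lambda_k)/s$ is asymptotically standard normal. Every fixed quantile of $\sum_k\lambda_kZ_k^2$ lies within $O(\Lambda)$ of $\sum_k\lambda_k$. A test based on that law therefore rejects with probability tending to $1/2$, whatever its nominal level, even when the chain starts in stationarity.

\begin{center}
5. CONCLUSION
\end{center}

For a fixed chain, \eqref{Vn} recovers the theorem of Cosma and Asgharian as $n\to\infty$. More generally, it gives the distribution of their statistic whenever the run is long compared with the commute time, however the chain and the state space vary with $n$. Theorem \ref{sharp} shows that $\tau$ is the right scale for quadratic statistics as a class, and that the uncorrected approximation needs the scale $\tau+\tau_*$, which can be much larger.

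Linear terms of this kind have a precedent under independent sampling. Zelterman (1987) subtracts one from Pearson's statistic in sparse tables, and the diagonal of a quadratic form plays a related part in Liu \textit{et al.} (2026). Our term has a different source, namely the dependence of $\Gamma_i$ on the state, and it vanishes for independent draws. For that case we claim no priority over the bounds for balls and ellipsoids cited in Section 1.

The results have limits. The constant $C$ has not been evaluated numerically, and the test requires the transition matrix. Since $\tau\ge m-1$ by \eqref{basic}, the bound says nothing about runs shorter than the number of states. Finally, the lower bounds of Theorem \ref{sharp} concern the worst statistic and starting state. A particular statistic may be approximated more accurately, as centred forms of rank at least five are under independent sampling.

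\begin{center}
REFERENCES
\end{center}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Aldous, D., and Fill, J. A. (2002), \textit{Reversible Markov Chains and Random Walks on Graphs}, unfinished monograph.

Atchad\'e, Y. F., and Cattaneo, M. D. (2011), ``Limit theorems for quadratic forms of Markov chains,'' arXiv:1108.2743.

Bolthausen, E. (1982), ``Exact convergence rates in some martingale central limit theorems,'' \textit{Ann. Probab.}, 10, 672--688.

Burkholder, D. L. (1973), ``Distribution function inequalities for martingales,'' \textit{Ann. Probab.}, 1, 19--42.

Carbery, A., and Wright, J. (2001), ``Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\R^n$,'' \textit{Math. Res. Lett.}, 8, 233--248.

Cosma, I. A., and Asgharian, M. (2008), ``Principle of detailed balance and convergence assessment of Markov Chain Monte Carlo methods and simulated annealing,'' arXiv preprint.

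Fang, X., and Koike, Y. (2020), ``Large-dimensional central limit theorem with fourth-moment error bounds on convex sets and balls,'' arXiv:2009.00339.

Fill, J. A. (1991), ``Eigenvalue bounds on convergence to stationarity for nonreversible Markov chains, with an application to the exclusion process,'' \textit{Ann. Appl. Probab.}, 1, 62--87.

Gordin, M. I., and Lif\v sic, B. A. (1978), ``The central limit theorem for stationary Markov processes,'' \textit{Soviet Math. Dokl.}, 19, 392--394.

G\"otze, F. (1991), ``On the rate of convergence in the multivariate CLT,'' \textit{Ann. Probab.}, 19, 724--739.

G\"otze, F., and Zaitsev, A. Yu. (2014), ``Explicit rates of approximation in the CLT for quadratic forms,'' \textit{Ann. Probab.}, 42, 354--397.

Kane, D. M. (2011), ``A small PRG for polynomial threshold functions of Gaussians,'' \textit{Proc. 52nd IEEE FOCS}.

Kloeckner, B. (2019), ``Effective Berry--Esseen and concentration bounds for Markov chains with a spectral gap,'' \textit{Ann. Appl. Probab.}, 29, 1778--1807.

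Lezaud, P. (2001), ``Chernoff and Berry--Ess\'een inequalities for Markov processes,'' \textit{ESAIM Probab. Stat.}, 5, 183--201.

Liu, C., Liu, S.-H., Shao, Q.-M., Shi, H., and Xu, J.-Y. (2026), ``Berry--Esseen bounds for degenerate U-statistics,'' arXiv:2612.30656.

Naumov, A., Samsonov, S., Spokoiny, V., and Ulyanov, V. (2026), ``Effective-dimension bounds in the central limit theorem for Euclidean balls,'' arXiv:2610.12722.

Nourdin, I., and Peccati, G. (2009), ``Stein's method on Wiener chaos,'' \textit{Probab. Theory Related Fields}, 145, 75--118.

Papanicolaou, G. C., Stroock, D., and Varadhan, S. R. S. (1977), ``Martingale approach to some limit theorems,'' Duke Univ. Math. Series III.

Rempa{\l}a, G. A., and Weso{\l}owski, J. (2016), ``Double asymptotics for the chi-square statistic,'' arXiv:1609.03060.

Wu, W., Le, D., Kuchibhotla, A. K., and Rinaldo, A. (2026), ``Berry--Esseen bounds for multivariate martingale difference sequences in the Kolmogorov distance,'' arXiv:2605.03100.

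Wu, W., Wei, Y., and Rinaldo, A. (2025), ``Uncertainty quantification for Markov chains with application to temporal difference learning,'' arXiv:2502.13822.

Zelterman, D. (1987), ``Goodness-of-fit tests for large sparse multinomial distributions,'' \textit{J. Amer. Statist. Assoc.}, 82, 624--629.

Zhang, Y., and Xie, Q. (2026), ``Gaussian approximation in Wasserstein-$p$: Markovian martingale differences and stochastic approximation,'' arXiv:2609.09480.

Zhilova, M. (2026), ``Sharp Berry--Esseen inequalities over ellipsoids,'' arXiv:2612.00195.

}

\end{document}
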